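\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ex}{ex}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}{\mathrm{av}}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\title{On the Verification of Neural ODEs\\ with a Dimension-Free Convergence Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that tight reachsets of Neural ODEs with smooth activations can be computed
without an exponential dependence on the dimension. Our algorithm, \emph{Neuron-Sparse
Reachability} (NSR), returns a conservative ellipsoid whose radius is within a factor
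$1+\eps$ of the optimum. It is deterministic, and the number of trajectories it examines
depends neither on the state dimension $n$ nor on the number of neurons. If depth, spectral
norms, time horizon and the speed of individual neurons along the center trajectory are
bounded, this number is $(2/\eps)^{O(1/\eps^2)}$ for an initial ball of unit radius, and the
total cost is cubic in the size of the network. Stochastic Lagrangian Reachability has the
rate $O(1/\eps)^{2n}$, and the best later bound is $O(1/\eps)^{(n-1)/2}$. We also show that
our exponent is optimal up to a logarithmic factor, in both the tolerance and the initial
radius, under the Gap Exponential Time Hypothesis.
\end{abstract}

\section{Introduction}
A Neural ODE \cite{chen} is a differential equation whose vector field is a neural network.
To certify that such a model is safe, one encloses all states that it can reach from a ball
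of initial states, and checks that the enclosure avoids the unsafe ones. A loose enclosure
raises false alarms, so one wants to prescribe its tightness in advance.

Gruenbacher et al.\ \cite{slr} cast this task as global optimization. Their Stochastic
Lagrangian Reachability (SLR) finds the radius of an enclosing ellipsoid up to a factor
$\mu=1+\eps$, with confidence $1-\gamma$. Their main theorem bounds the number of iterations
by
\begin{equation}\label{eq:slr}
 O\big(\ln(1/\gamma)\,(\delta_0/r_{bound})^{2n}\big),
\end{equation}
where $\delta_0$ is the initial radius and $r_{bound}$ is proportional to $\eps$. They name
the improvement of this exponential rate as an open direction. Later results lower the
exponent to $(n-1)/2$ \cite{lew23}, and show that exponentially many random samples are
needed to recover the reachset of a general Lipschitz system \cite{liu1,liu2}.

These results do not use the fact that the nonlinearity of a network acts on one neuron at a
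time. A perturbation of bounded Euclidean norm can move only a few neurons far. If the
activation is smooth, all the other neurons together behave almost linearly, however many
there are. Two difficulties remain. The linear part must be optimized without pushing
further neurons out of their linear range, and the few nonlinear neurons must be found
without trying all subsets. \emph{Neuron-Sparse Reachability} (NSR) resolves both.

\medskip\noindent\textbf{Summary of results.}
Let the network have $m$ neurons, let the derivative of its activation be $\beta$-Lipschitz,
and let $\Lambda$ be the gain bound of Definition~\ref{def:gain}, which contains no factor of
$n$ or $m$. Our main result (Theorem~\ref{thm:main}) replaces \eqref{eq:slr} by
\[
 N_{max}=(\kappa\Lambda/\eps)^{O(\kappa)},\qquad
 \kappa=1+\Lambda^{10}(\beta\delta_0/\eps)^2,
\]
with failure probability zero. The contributions are these.
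\begin{itemize}\itemsep0em
\item We identify large regions on which the flow is nearly affine
(Theorem~\ref{thm:region}), and show that some nearly worst initial state has a short
description (Theorem~\ref{thm:short}).
\item We search these descriptions at a total cost of
$(\kappa\Lambda/\eps)^{O(\kappa)}(n+m)^3$ (Theorems~\ref{thm:select} and~\ref{thm:main}). To
our knowledge, no earlier method had a cost subexponential in $n$ for arbitrary fixed
$\Lambda$, $\beta\delta_0$ and $\eps$.
\item We prove that, under Gap-ETH, time $2^{o((e^T\delta_0/\eps)^2)}\mathrm{poly}(n)$ is
impossible at horizon $T$, even with one hidden layer (Theorem~\ref{thm:hard}).
\end{itemize}
The bound \eqref{eq:slr} is stated for general Lipschitz systems, whereas ours needs access
to the weights and a smooth activation. Section~\ref{sec:limits} shows that neither
requirement can be dropped.

\section{Related Work}
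\noindent\textbf{Reachability by sampling.}
The explicit formula behind \eqref{eq:slr} already has the smaller exponent $n-1$. GoTube
\cite{gotube} makes SLR practical with statistical Lipschitz bounds, but still covers the
initial sphere by caps. Lew et al.\ \cite{lew22,lew23} estimate the convex hull of the
reachset. For smooth flows their error is quadratic in the covering radius, which gives the
best earlier rate that we know for our problem. Liu et al.\ \cite{liu1,liu2} determine the
minimax cost of recovering the whole reachset from independent samples.
Table~\ref{tab:related} collects these rates.

\smallskip\noindent\textbf{Verification from the weights.}
Set propagation \cite{lrtng,nnvode} is sound, but does not reach a prescribed tightness by
itself. Branch-and-bound with Taylor bounds \cite{entesari} gains tightness by splitting the
$n$-dimensional input set. Exact verification of ReLU networks is W[1]-hard in the input
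dimension \cite{froese}.

\smallskip\noindent\textbf{Sparsity in global optimization.}
The closest algorithmic result is due to Brand\~ao and Harrow \cite{bh}, who approximate
$2\to q$ matrix norms additively in time $n^{O(1/\eps^2)}$ by enumerating sparse vectors. Our
objective is a nonlinear flow, and the degree of our polynomial does not depend on $\eps$.
In learning theory, smooth activations and spectral norm bounds are known to give
width-independent guarantees \cite{vardi}.

We borrow several standard devices. Theorem~\ref{thm:short} uses the increment argument of
weak regularity and core-sets \cite{fk,bc}, and Milman's extreme-point argument for flat
vectors \cite{milman}. Theorem~\ref{thm:select} uses locality in graphs of bounded degree
\cite{seese,ccc} and representative families \cite{monien}. Thresholded correlation graphs
also appear in sparse PCA \cite{delpia,iakovidis}. Theorem~\ref{thm:hard} encodes
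satisfiability by sign vectors in a subspace, in the spirit of \cite{aaronson}.

\begin{table}[t]
\centering\small
\caption{Rates at accuracy $\eps$, with the other parameters of the system fixed and
logarithmic factors omitted. Rows two and three compute more than the radius.}
\label{tab:related}
\begin{tabular}{lllll}
\toprule
\textbf{Technique}&\textbf{Vector field}&\textbf{Output}&\textbf{Deterministic}&
\textbf{Trajectories}\\
\midrule
SLR \cite{slr}&Lipschitz&radius&no&$O(1/\eps)^{2n}$\\
Liu et al.\ \cite{liu1}&Lipschitz&reachset&no&$O(1/\eps)^{n}$\\
Lew et al.\ \cite{lew23}&smooth&convex hull&yes, with a net&$O(1/\eps)^{(n-1)/2}$\\
NSR (this paper)&smooth network&radius&yes&$(2/\eps)^{O(1/\eps^2)}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Setup}
Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_\infty$ is the largest
modulus of an entry, and $a_+=\max\{a,0\}$. In theorems and proofs, $O(\cdot)$ hides absolute
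constants only.

\smallskip\noindent\textbf{Neural ODE.}
The state $x\in\R^n$ and the pre-activations $z\in\R^m$ of all neurons obey
\begin{equation}\label{eq:node}
 \partial_t x=Ax+B\sigma(z)+b_1(t),\qquad z=Cx+D\sigma(z)+b_2(t).
\end{equation}
The biases $b_1,b_2$ are continuous, and $D$ is strictly block lower triangular with $\ell$
blocks. This describes a feedforward network with $\ell$ hidden layers and arbitrary skip
connections. The activation acts entrywise, $|\sigma'|\le1$, and $\sigma'$ is
$\beta$-Lipschitz. Up to scaling, this covers tanh, sigmoid, softplus, softsign, ELU, GELU and
SiLU.

\smallskip\noindent\textbf{Reachability as an optimization problem.}
Let $\chi$ be the flow of \eqref{eq:node} from time $0$ to the target time $T$, and let
$\calB_0$ be the Euclidean ball with center $x_0$ and radius $\delta_0$. A metric
$M=U^\top U$ is given, scaled so that $\|U\|=1$. As in \cite{slr}, we seek
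\[
 \delta^\star=\max_{x\in\calB_0}\dist(x),\qquad \dist(x)=\|U(\chi(x)-\chi(x_0))\|.
\]
This is the radius of the smallest conservative ellipsoid with metric $M$ and center
$\chi(x_0)$. A reachtube consists of one such ellipsoid for each target time.

\begin{definition}[Gain and effective dimension]\label{def:gain}
Let $\bar z(t)$ be the pre-activations along the trajectory of $x_0$, and let each single
coordinate $\bar z_i$ be $V$-Lipschitz on $[0,T]$. Put $G=\sum_{i=0}^{\ell-1}\|D\|^i\ge1$ and
\[
 L=\|A\|+G\|B\|\|C\|,\qquad \omega=\max\{\|A\|,\|B\|,\|C\|,\|D\|,G,T,\beta V\}.
\]
A \emph{gain bound} is a known number $\Lambda\ge3\omega^8e^{LT}$. For $0<\eps\le1$, the
\emph{effective dimension} is $\kappa=1+\Lambda^{10}(\beta\delta_0/\eps)^2$.
\end{definition}

We fix the following parameters:
\begin{equation}\label{eq:param}
 \alpha=\frac{\eps}{100\Lambda},\quad \eta=\frac{\Lambda}{100\sqrt\kappa},\quad
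 k=\Big\lceil\frac{125\Lambda^2}{\eta^2}\Big\rceil,\quad
 N=2^{\lceil\log_2(\Lambda/\alpha)\rceil},\quad X=(kN)^6.
\end{equation}
They satisfy $k=O(\kappa)$, $X=(\kappa\Lambda/\eps)^{O(1)}$, and
\begin{equation}\label{eq:key}
 \beta\delta_0\eta\Lambda^3\le\alpha,\qquad 9\le\Lambda^2\le\Lambda/\alpha\le N,\qquad
 \Lambda/\eta\le k,\qquad k\ge10^6.
\end{equation}

\noindent\textbf{Deviation from the center.}
We measure deviations from the center trajectory in units of $\delta_0$. The activation then
becomes
\[
 \phi_t(\zeta)=\big(\sigma(\bar z(t)+\delta_0\zeta)-\sigma(\bar z(t))\big)/\delta_0 .
\]
A \emph{signal} is an array $w=(w_s)_{0\le s<N}$ with $w_s\in\R^m$, and we write
$\|w\|_\av^2=\frac1N\sum_s\|w_s\|^2$. The Euler scheme with initial deviation $y_0=h$ and
forcing signal $w$ is
\begin{equation}\label{eq:euler}
 y_{s+1}=y_s+\tfrac TN(Ay_s+Bu_s),\qquad \zeta_s=Cy_s+Du_s,\qquad
 u_s=\phi_{sT/N}(\zeta_s)+w_s.
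\end{equation}
For $w=0$ we put $g(h)=Uy_N$ and call $\zeta$ the \emph{signal of $h$}.

The \emph{linearized scheme} has $\phi_t'(0)\zeta$ in place of $\phi_t(\zeta)$. Its solution
is linear in $(h,w)$, and defines linear maps $J,Q,P,K$ by
\[
 Uy_N=Jh+Qw,\qquad \zeta=Ph+Kw.
\]
We write $P_{s,i}\in\R^n$ for the row of $P$ that belongs to step $s$ and neuron $i$. The
\emph{residual} $\rho(\zeta)_s=\phi_{sT/N}(\zeta_s)-\phi'_{sT/N}(0)\zeta_s$ acts entrywise,
with
\begin{equation}\label{eq:rho}
 \rho_{s,i}(0)=0,\qquad |\rho_{s,i}'(a)|\le\min\{2,\beta\delta_0|a|\}.
\end{equation}
If $\zeta$ is the signal of $h$, then
\begin{equation}\label{eq:exact}
 \zeta=Ph+K\rho(\zeta),\qquad g(h)=Jh+Q\rho(\zeta).
\end{equation}
The dynamics enter our analysis only through the following Gr\"onwall estimates.

\begin{lemma}[Gain estimates]\label{lem:gain}
Parts (a) and (b) hold for both schemes.
\begin{enumerate}\itemsep0em
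\item[(a)] For solutions with data $(h,w)$ and $(h',w')$, both $\|y_N-y_N'\|$ and
$\|\zeta-\zeta'\|_\av$ are at most $\Lambda(\|h-h'\|+\|w-w'\|_\av)$.
\item[(b)] If $w=0$, then $\|\zeta_s\|\le\Lambda\|h\|$ and
$\|\zeta_{s+1}-\zeta_s\|\le\Lambda\|h\|/N$.
\item[(c)] If $\|h\|\le1$, then $\big|\dist(x_0+\delta_0h)/\delta_0-\|g(h)\|\big|\le\alpha$.
Moreover, $\delta^\star\ge\delta_0/\Lambda$.
\end{enumerate}
\end{lemma}

\noindent\textbf{Cost model.}
We count real arithmetic operations and evaluations of $\sigma$ and $\sigma'$. A symmetric
$n\times n$ eigendecomposition is charged $O(n^3)$. The center trajectory comes from one call
to an ODE solver, treated as exact as in \cite{slr}. All other trajectories use
\eqref{eq:euler}, and their discretization error is included in the guarantee.

\section{Main Results}
We develop NSR in three steps, and then state its rate and the limits on any improvement.
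Complete proofs of all statements are in the Appendix.

\subsection{Safety-Region Computation}
The safety regions of SLR are small caps on which the objective is almost constant. Ours are
regions on which the flow is almost affine. Each is indexed by a guess $\xi$ for the signal.
The \emph{excess} of a signal $d$ is its distance from a cube:
\[
 \ex(d)=\big\|(|d|-6\eta)_+\big\|_\av=\min_{\|d'\|_\infty\le6\eta}\|d-d'\|_\av .
\]

\begin{theorem}[Affine Safety Regions]\label{thm:region}
If $\|h\|\le2$ and $\|\xi\|_\av\le\Lambda$, then
\[
 \|g(h)-Jh-Q\rho(\xi)\|\le24\alpha+2\Lambda\,\ex\big(Ph+K\rho(\xi)-\xi\big).
\]
\end{theorem}
\noindent\emph{Proof sketch:} By \eqref{eq:rho}, an error at a neuron is weighted by the
deviation of that neuron, and the squared deviations have a bounded sum.

\smallskip
Thus the guess may be off by $6\eta$ at every neuron at once, and sparse guesses suffice. A
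\emph{pulse} is a signal that has a constant level in $\eta\mathbb Z\cap[-\Lambda,\Lambda]$ at
one neuron during one interval of steps, and vanishes elsewhere. The level zero is allowed.

\begin{lemma}[Sparse guesses]\label{lem:pulse}
Let $\zeta$ be the signal of some $h$ with $\|h\|\le1$. There is a sum $\xi$ of $k$ pulses with
disjoint supports such that $|\xi|\le|\zeta|$ entrywise and $\|\xi-\zeta\|_\infty\le3\eta$.
\end{lemma}

\subsection{Optimization within a Region}
Within a region we must maximize a convex quadratic function under many constraints. Let $E$
be the span of the top $\min\{n,k+2\}$ eigenvectors of $J^\top J$, and let $\lambda$ be the
smallest of their eigenvalues. Let $\Pi$ be the orthogonal projector onto $E^\perp$, and put
\[
 Z=\Pi(\lambda I-J^\top J)\Pi,\qquad R_\nu=(I+\nu Z)^{-1}\Pi\quad(\nu\ge0).
\]
Since $0\preceq Z\preceq\Lambda^2I$, we have $\|R_\nu\|\le1$ and
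$\|R_\nu-R_{\nu'}\|\le\Lambda^2|\nu-\nu'|$.

\begin{theorem}[Short Descriptions]\label{thm:short}
Let $\|h\|\le1$ and $q\in\R^n$. There are $e\in E$ with $\|e\|\le1$, numbers
$\nu\in[0,\alpha^{-2}]$ and $c_1,\dots,c_k\in[-1/\eta,1/\eta]$, and rows $P_{s_j,i_j}$ such that
\begin{equation}\label{eq:short}
 h'=e+R_\nu\Big(\nu J^\top q+\sum_{j=1}^kc_jP_{s_j,i_j}\Big)
\end{equation}
satisfies $\|h'\|=\|h\|$, $\|P(h'-h)\|_\infty\le3\eta$ and $\|Jh'+q\|\ge\|Jh+q\|-\alpha$.
\end{theorem}
\noindent\emph{Proof sketch:} On $E^\perp$, subtracting $\lambda\|\cdot\|^2$ makes the squared
objective concave. We shorten $\Pi h$ by a convex program for which $k$ constraints suffice.
The saved length is spent on a direction in $E$ that hardly moves any neuron.

\subsection{Selection of Neurons}
A description names $2k$ neurons, and trying all choices would cost $m^{2k}$. We avoid this
with a general selection principle.

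Consider $p$ \emph{slots}, each with between $1$ and $m$ \emph{options}. An option has a
\emph{label}, unique within its slot, and a vector $v=(v^1,v^2,v^3)\in\R^{n'}$ split into three
blocks. A \emph{selection} takes one option from every slot. Fix $\vartheta>0$. For a set $S$
of options from distinct slots, let $v_S$ be the sum of their vectors. The \emph{profile} of
$S$ is
\[
 \pi(S)=\big(\|v_S^1\|^2,\ \|v_S^2\|^2,\ \|(|v_S^3|-\vartheta)_+\|^2\big).
\]
The \emph{pattern} of $S$ records which pairs of its slots received equal labels.

\begin{theorem}[Representative Selections]\label{thm:select}
Let $X\ge\max\{2,p,1/\vartheta\}$. Suppose that, for each slot, the matrix whose columns are the
vectors of its options has norm at most $X$. Then $X^{O(p)}m^2n'$ operations suffice to list
$X^{O(p)}$ selections with the following property: for every selection $S$, some listed
selection $S'$ has the same pattern and satisfies $\|\pi(S)-\pi(S')\|_\infty\le1/X$.
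\end{theorem}
\noindent\emph{Proof sketch:} The norm bound lets an option interact with only $X^{O(1)}$
others. Profiles are nearly additive over connected components of the interaction graph. A
kind of component is either rare, and we keep all its copies, or frequent, and $p$ distant
copies are enough.

\subsection{Neuron-Sparse Reachability}
A \emph{template} fixes a description except for the names of the neurons. It consists of
\begin{itemize}\itemsep0em
\item values $e,\nu,c_1,\dots,c_k$ in the ranges of Theorem~\ref{thm:short}, where $\nu$, the
$c_j$, and the coordinates of $e$ in a fixed orthonormal basis of $E$ are multiples of $1/X$;
\item steps $s_1,\dots,s_k$, and the levels and intervals of $k$ pulses.
\end{itemize}
There are $X^{O(k)}$ templates. Each defines $p=2k+1$ slots, whose options are triples
$(h,\xi,w)$:
\begin{itemize}\itemsep0em
\item One slot has the single option $(e,0,0)$, with label $0$.
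\item The $j$th \emph{row slot} has the options $(c_jR_\nu P_{s_j,i},0,0)$, with labels
$i=1,\dots,m$.
\item The $j$th \emph{pulse slot} has the options
$(\nu R_\nu J^\top Q\rho(\xi^{j,i}),\,\xi^{j,i},\,\rho(\xi^{j,i}))$, with labels
$i=1,\dots,m$. Here $\xi^{j,i}$ is the $j$th pulse placed at neuron $i$.
\end{itemize}
We take $\vartheta=6\eta$ and give the option $(h,\xi,w)$ the vector
\begin{equation}\label{eq:vector}
 v=(h,\ Jh+Qw,\ Ph+Kw-\xi).
\end{equation}
The profile then measures the size of the perturbation, the predicted distance, and the
excess. Algorithm~\ref{alg:nsr} evaluates the representative selections of all templates.

\begin{algorithm}[t]
\caption{Neuron-Sparse Reachability}\label{alg:nsr}
\begin{algorithmic}[1]
\REQUIRE network \eqref{eq:node}, ball $\calB_0$, target time $T$, metric factor $U$, bounds
$\beta,\Lambda$, tolerance $\eps$
\STATE integrate the center trajectory, and compute $J$, $P$, $E$, $Z$
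\STATE $\calV\leftarrow\emptyset$
\FORALL{templates}
\FORALL{selections listed by Theorem~\ref{thm:select}}
\STATE $h\leftarrow$ sum of the first entries of the selected triples
\STATE $\calV\leftarrow\calV\cup\{h/\max\{1,\|h\|\}\}$
\ENDFOR
\ENDFOR
\STATE $\bar h\leftarrow$ a maximizer of $\|g(h)\|$ over $\calV$
\RETURN radius $\delta=\delta_0(\|g(\bar h)\|+41\alpha)$ and witness
$\hat x=x_0+\delta_0\bar h$
\end{algorithmic}
\end{algorithm}

\subsection{Convergence Rate for NSR}
\begin{theorem}[Dimension-Free Convergence Rate]\label{thm:main}
Let $\mu=1+\eps$ with $0<\eps\le1$, and let $\Lambda,\kappa$ be as in
Definition~\ref{def:gain}. Algorithm~\ref{alg:nsr} returns $\delta$ and $\hat x\in\calB_0$ with
\[
 \delta^\star\le\delta\le\mu\cdot\dist(\hat x)\le\mu\cdot\delta^\star .
\]
It evaluates at most $N_{max}=(\kappa\Lambda/\eps)^{O(\kappa)}$ candidate initial states. Its
total cost, including the construction of the candidates, is
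$(\kappa\Lambda/\eps)^{O(\kappa)}(n+m)^3$.
\end{theorem}
\noindent\emph{Proof sketch:} Lemma~\ref{lem:pulse} and Theorem~\ref{thm:short} turn a maximizer
into a selection with a large predicted distance and a small excess. Its representative has
both properties too, so its prediction is accurate by Theorem~\ref{thm:region}.

\smallskip
In the notation of \cite{slr}, where $\bar m=-\dist(\hat x)$ and $m^\star=-\delta^\star$, the
event $\mu\bar m\le m^\star$ therefore always occurs. The initial ball need not be small: the
error of plain linearization may exceed the tolerance by any fixed factor.

\subsection{Limits on the Convergence Rate}\label{sec:limits}
A sharper analysis of sampling could not have given Theorem~\ref{thm:main}. The classical
hidden-cap argument \cite{ny} already applies to a single neuron.

\begin{proposition}[Trajectories Alone Do Not Suffice]\label{prop:blackbox}
Let $\mu=1.1$. For every $n\ge2$ there is a family of systems \eqref{eq:node} with
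$m=\beta=\delta_0=T=1$ and $\Lambda=9$ such that the following holds. Suppose that an algorithm
sees only the trajectories and sensitivity matrices of adaptively chosen points of $\calB_0$,
and returns $\delta\in[\delta^\star,\mu\delta^\star]$ with probability at least $1-\gamma$ on
each system. Then it needs at least $(1-2\gamma)e^{n/8}$ points. On some system of the family,
SLR needs at least $(1-\gamma)e^{n/8}$ samples to achieve
$\Pr(\mu\bar m\le m^\star)\ge1-\gamma$.
\end{proposition}

For algorithms that read the weights, we use the randomized Gap Exponential Time Hypothesis
(Gap-ETH) \cite{dinur,mr} in the following form. For some $c_0\in(0,1)$, no bounded-error
algorithm with running time $2^{o(q)}$ distinguishes satisfiable 3-CNF formulas with $q$
clauses from those in which every assignment violates at least $c_0q$ clauses.

\begin{theorem}[Optimality of the Exponent]\label{thm:hard}
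Assume Gap-ETH. There is $c>0$ with the following property. Let the rational numbers $T\ge1$
and $\delta_0,\eps>0$ depend on $n$, be computable in time $\mathrm{poly}(n)$, and satisfy
\[
 \eps/c\le e^T\delta_0/\sqrt n\le1
\]
for all large $n$. Then no bounded-error algorithm with running time $2^{o(n)}$ computes
$\delta\in[\delta^\star,(1+\eps)\delta^\star]$ for all systems
\begin{equation}\label{eq:hard}
 \partial_tx=\sigma(x)-Sx,\qquad \sigma(a)=\frac a{1+|a|},\qquad 0\preceq S\preceq I,
\end{equation}
with $x_0=0$, $M=I$, and rational entries of $S$ of $O(\log n)$ bits.
\end{theorem}
\noindent\emph{Proof sketch:} The norm of $x$ grows fastest when all coordinates have equal
modulus and $Sx=0$. We choose $S$ so that such states encode satisfying assignments.

\smallskip
The systems \eqref{eq:hard} have $\beta=2$, $V=0$ and the gain bound $3T^8e^{2T}$. We may let
any one of $1/\eps$, $\delta_0$, $e^T$ grow like $\sqrt n$ and hold the other two at suitable
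constants. In the first two cases $\kappa=\Theta(n)$. Hence the exponent
$O(\kappa\log\kappa)$ that Theorem~\ref{thm:main} gives there cannot become $o(\kappa)$. The
third case shows that a dimension-free rate must be doubly exponential in $T$. Finally,
rescaling the second case to $\delta_0=1$ replaces $\sigma$ by the $1$-Lipschitz activation
$a\mapsto\sigma(\delta_0a)/\delta_0$. A Lipschitz bound alone, without a bound on $\beta$, is
therefore insufficient.

\subsection{Computational Complexity}
Fix $\Lambda$, $\beta$ and $\eps$, and let $m$ be polynomial in $n$. The cost of NSR is
$O((n+m)^3)$ for every constant $\delta_0$. It is polynomial for
$\delta_0=O(\sqrt{\log n/\log\log n})$, and $2^{o(n)}$ for $\delta_0=o(\sqrt{n/\log n})$. By
Theorem~\ref{thm:hard}, subexponential time is ruled out at $\delta_0=\Theta(\sqrt n)$ for
small $\eps$. The upper bounds count real operations, while the lower bound concerns Turing
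machines. Templates and target times can be processed in parallel.

The improvement is asymptotic. The constants in \eqref{eq:param} are very large, and covering
the sphere remains preferable when $n$ is smaller than $\kappa$.

\section{Conclusions and Future Work}
For Neural ODEs with smooth activations, the dimension in the exponent of the verification
cost can be replaced by an effective dimension, which is quadratic in the ratio of initial
radius to tolerance. The resulting guarantee is deterministic, and the quadratic dependence
is optimal under Gap-ETH.

It remains open whether the logarithm in the exponent and the dependence on the speed $V$ are
necessary, and what the right power of $\Lambda$ is. We make no claim that
Algorithm~\ref{alg:nsr} is practical as stated. A natural next step is to use
Theorem~\ref{thm:region} as the bounding rule in a branch-and-bound search over neurons.

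\appendix
\section{Appendix}

\subsection{Gain Estimates and Safety Regions}
\begin{proof}[Proof of Lemma~\ref{lem:gain}]
Let $\psi_t$ be $\phi_t$ or its linearization. It acts entrywise, is $1$-Lipschitz and fixes
$0$. From $\phi_{t,i}(a)=\int_0^a\sigma'(\bar z_i(t)+\delta_0r)\,dr$ we get, in both cases,
\begin{equation}\label{eq:time}
 \|\psi_t(\zeta)-\psi_{t'}(\zeta)\|\le\omega|t-t'|\,\|\zeta\|.
\end{equation}
Take two solutions of the static equations $\zeta=Cy+Du$, $u=\psi_t(\zeta)+w$, and mark their
differences by tildes. Then $\tilde u=\Sigma\tilde\zeta+\tilde w$ for a diagonal $\Sigma$ with
$\|\Sigma\|\le1$. Since $(\Sigma D)^\ell=(D\Sigma)^\ell=0$, the inverses of $I-\Sigma D$ and
$I-D\Sigma$ have norm at most $G$. Hence
\begin{equation}\label{eq:static}
 \|A\tilde y+B\tilde u\|\le L\|\tilde y\|+\omega^2\|\tilde w\|,\qquad
 \|\tilde\zeta\|\le\omega^2(\|\tilde y\|+\|\tilde w\|).
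\end{equation}
Note also that $L\le2\omega^3$.

(a) By \eqref{eq:static},
$\|\tilde y_{s+1}\|\le(1+LT/N)\|\tilde y_s\|+\omega^3\|\tilde w_s\|/N$. Therefore
$\|\tilde y_s\|\le e^{LT}(\|\tilde h\|+\omega^3\|\tilde w\|_\av)$ for all $s$, and
$\|\tilde\zeta\|_\av\le2\omega^5e^{LT}(\|\tilde h\|+\|\tilde w\|_\av)$.

(b) Comparison with the zero solution bounds $\|\zeta_s\|$ by $\omega^2e^{LT}\|h\|$, and
$\|y_{s+1}-y_s\|$ by $\frac TNLe^{LT}\|h\|$. By \eqref{eq:time}, step $s+1$ solves the static
equations of step $s$ with a forcing of norm at most $\omega\frac TN\|\zeta_{s+1}\|$. So
\[
 \|\zeta_{s+1}-\zeta_s\|\le\omega^2\tfrac TN(L+\omega^3)e^{LT}\|h\|
 \le3\omega^6e^{LT}\|h\|/N.
\]

(c) The exact scaled deviation solves $\partial_ty=F(t,y)$, where $F(t,y)=Ay+Bu$ and $u$ solves
the static equations with $\psi_t=\phi_t$ and $w=0$. By \eqref{eq:time} and \eqref{eq:static},
$F$ is $L$-Lipschitz in $y$, $F(t,0)=0$, and $\|F(t,y)-F(t',y)\|\le\omega^5|t-t'|\|y\|$. For
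$\|h\|\le1$, the function $\partial_ty$ is thus Lipschitz on $[0,t]$ with constant
$(L^2+\omega^5)e^{Lt}\le5\omega^6e^{Lt}$. The Euler step that ends at time $t$ has local error
at most $\frac52\omega^6e^{Lt}(T/N)^2$, and later steps amplify it by at most $e^{L(T-t)}$. The
total error is at most $\frac52\omega^8e^{LT}/N\le\Lambda/N\le\alpha$.

The backward flow of $F$ fixes $0$ and is $e^{LT}$-Lipschitz. So the forward image of the unit
ball contains the ball of radius $e^{-LT}$ around $0$. As $\|U\|=1$, we get
$\delta^\star\ge\delta_0e^{-LT}\ge\delta_0/\Lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:region}]
Put $w=\rho(\xi)$ and $d=Ph+Kw-\xi$. By \eqref{eq:rho}, $\|w\|_\av\le2\Lambda$. So
$\|d\|_\av\le\Lambda(2+2\Lambda)+\Lambda\le3\Lambda^2$ by Lemma~\ref{lem:gain}(a). The solution
of the linearized scheme with data $(h,w)$ has $\zeta=\xi+d$. It is also the solution of the
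nonlinear scheme with data $(h,\,w-\rho(\xi+d))$. Lemma~\ref{lem:gain}(a) gives
\[
 \|g(h)-Jh-Qw\|\le\Lambda\|\rho(\xi+d)-\rho(\xi)\|_\av .
\]
Let $d'$ be $d$ with its entries clipped to $[-6\eta,6\eta]$. Apply the second bound of
\eqref{eq:rho} on $\rho'$ between $\xi$ and $\xi+d'$, and the first between $\xi+d'$ and
$\xi+d$. Entrywise,
\[
 |\rho(\xi+d)-\rho(\xi)|\le6\eta\beta\delta_0(|\xi|+|d|)+2(|d|-6\eta)_+ .
\]
The right side has $\|\cdot\|_\av$-norm at most $24\eta\beta\delta_0\Lambda^2+2\ex(d)$. Now use
\eqref{eq:key}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pulse}]
Let $a_i=|\zeta_{0,i}|+\sum_s|\zeta_{s+1,i}-\zeta_{s,i}|$. By the triangle inequality and
Lemma~\ref{lem:gain}(b), $\|a\|\le2\Lambda$. If $a_i\le\eta$, let $\xi$ vanish at neuron $i$.

Otherwise, cut the steps from left to right into maximal intervals on which $\zeta_{s,i}$ stays
within $\eta$ of its value at the start of the interval. There are at most
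$1+a_i/\eta\le2a_i^2/\eta^2$ intervals. On each, take a value of $\zeta_{s,i}$ of smallest
modulus, round it toward zero to a multiple of $\eta$, and use it as the level of a pulse. Both
required inequalities hold. The number of pulses is at most $8\Lambda^2/\eta^2\le k$, and we
pad with zero pulses.
\end{proof}

\subsection{Short Descriptions}
\begin{lemma}[Flat directions]\label{lem:flat}
Every subspace $W\subseteq\R^n$ of dimension at least $k$ contains a unit vector $v$ with
$\|Pv\|_\infty\le\eta$.
\end{lemma}
\begin{proof}
Let $Hv$ be the concatenation of $(Pv)_0$ and all vectors
\[
 2^{l/3}\big((Pv)_{(j+1)N/2^l}-(Pv)_{jN/2^l}\big),\qquad
 1\le l\le\log_2N,\quad 0\le j\le2^l-2.
\]
By Lemma~\ref{lem:gain}(b), level $l$ contributes at most $2^{-l/3}\Lambda^2\|v\|^2$ to
$\|Hv\|^2$. The binary expansion of $s$ writes $(Pv)_s$ as $(Pv)_0$ plus at most one unweighted
increment from each level. Since $1+\sum_{l\ge1}2^{-l/3}<5$, we obtain
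\[
 \|Hv\|^2\le5\Lambda^2\|v\|^2,\qquad \|Pv\|_\infty\le5\|Hv\|_\infty .
\]
If $H$ is not injective on $W$, we are done. Otherwise $\{v\in W:\|Hv\|_\infty\le\eta/5\}$ is a
bounded polytope. At a vertex $v$, at least $k$ entries of $Hv$ have modulus $\eta/5$. Thus
$5\Lambda^2\|v\|^2\ge k\eta^2/25\ge5\Lambda^2$. So $\|v\|\ge1$, and $v/\|v\|$ is as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:short}]
If $E=\R^n$, take $h'=e=h$. Otherwise $\dim E=k+2$. Write $h=e_0+r$ with $e_0\in E$ and
$r\in E^\perp$. The function $\psi(u)=u^\top Zu-2\langle J^\top q,u\rangle$ is convex. Since $E$
is invariant under $J^\top J$,
\begin{equation}\label{eq:split}
 \|J(e+u)+q\|^2=\|Je+q\|^2+\lambda\|u\|^2-\psi(u)\qquad(e\in E,\ u\in E^\perp).
\end{equation}

\emph{Step 1: few constraints suffice.} For a set $S$ of rows of $P$, let $u_S$ be the point of
least norm in the closed convex set
\[
 \big\{u\in E^\perp:\ \psi(u)\le\psi(r)+\alpha^2,\quad
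 |\langle a,u-r\rangle|\le\eta\ \text{ for all }a\in S\big\}.
\]
This set contains $r$, so $\|u_S\|\le\|r\|\le1$. Start with $S=\emptyset$. While some row $a$
has $|\langle a,u_S-r\rangle|>2\eta$, pass to $S'=S\cup\{a\}$. Rows have norm at most $\Lambda$
by Lemma~\ref{lem:gain}(b), so $\|u_{S'}-u_S\|>\eta/\Lambda$. As $u_S$ is the projection of $0$
onto a convex set that contains $u_{S'}$,
\[
 \|u_{S'}\|^2\ge\|u_S\|^2+\|u_{S'}-u_S\|^2>\|u_S\|^2+\eta^2/\Lambda^2.
\]
The process therefore stops with $|S|\le\Lambda^2/\eta^2\le k$ and
$\|P(u_S-r)\|_\infty\le2\eta$.

\emph{Step 2: the form of $u_S$.} The point $r$ satisfies all inequalities strictly. By Slater's
condition there are $\nu,c_a^\pm\ge0$ such that $u_S$ minimizes
\[
 \|u\|^2+\nu\big(\psi(u)-\psi(r)-\alpha^2\big)
 +\sum_{a\in S}\sum_\pm c_a^\pm\big(\pm\langle a,u-r\rangle-\eta\big)
\]
over $E^\perp$, with minimum $\|u_S\|^2\ge0$. Evaluation at $u=r$ gives
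$\nu\alpha^2+\eta\sum_a(c_a^++c_a^-)\le1$. Stationarity gives
\[
 u_S=R_\nu\Big(\nu J^\top q+\sum_{a\in S}\tfrac12(c_a^--c_a^+)\,a\Big).
\]
After padding with zero coefficients, this is the second term of \eqref{eq:short}, with
parameters in the stated ranges.

\emph{Step 3: restoring the length.} By Lemma~\ref{lem:flat} there is a unit vector $v\in E$,
orthogonal to $e_0$ and to $J^\top(Je_0+q)$, with $\|Pv\|_\infty\le\eta$. Put
\[
 \tau=(\|r\|^2-\|u_S\|^2)^{1/2}\le1,\qquad e=e_0+\tau v,\qquad h'=e+u_S.
\]
Then $\|e\|\le\|h'\|=\|h\|$ and $\|P(h'-h)\|_\infty\le3\eta$. Moreover,
$\|Je+q\|^2=\|Je_0+q\|^2+\tau^2\|Jv\|^2$ and $\|Jv\|^2\ge\lambda$. By \eqref{eq:split},
\[
 \|Jh'+q\|^2\ge\|Je_0+q\|^2+\lambda\|r\|^2-\psi(r)-\alpha^2=\|Jh+q\|^2-\alpha^2.\qedhere
\]
\end{proof}

\subsection{Representative Selections}
\begin{proof}[Proof of Theorem~\ref{thm:select}]
Put $\theta=X^{-14}$. An option with vector $v$ is \emph{heavy} at a coordinate $c$ of the third
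block if $|v^3_c|>\theta$.

\emph{Step 1: the interaction graph.} Join two distinct options, with vectors $u$ and $v$, if
they have the same label, or $|\langle u^1,v^1\rangle|>\theta$, or
$|\langle u^2,v^2\rangle|>\theta$, or they are heavy at a common coordinate.

Every option has norm at most $X$. Also, $\sum_v\langle a,v\rangle^2\le X^2\|a\|^2$ for every
vector $a$, where $v$ runs over one slot. So, for a fixed option, each of the two inner-product
conditions yields at most $X^4/\theta^2$ neighbors per slot. An option is heavy at no more than
$X^2/\theta^2$ coordinates, and at each coordinate no more than $X^2/\theta^2$ options per slot
are heavy. All degrees are therefore at most $\Delta=4X^5/\theta^4=X^{O(1)}$.

\emph{Step 2: additivity.} Let a selection $S$ be split into parts $S_1,\dots,S_r$ with no edges
between different parts. We claim that
\begin{equation}\label{eq:additive}
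 \Big\|\pi(S)-\sum_j\pi(S_j)\Big\|_\infty\le2X^{10}\theta .
\end{equation}
For the first two entries, the cross terms amount to at most $p^2\theta$.

For the third entry, fix a coordinate. At most one part has an option that is heavy there. Call
it $S_j$, choosing $j$ arbitrarily if there is none. The sum over any other part has modulus at
most $p\theta\le\vartheta$, so that part contributes zero. The sums over $S$ and $S_j$ lie in
$[-X^2,X^2]$ and differ by at most $X\theta$. On this interval, $a\mapsto(|a|-\vartheta)_+^2$ is
$2X^2$-Lipschitz. So the error at the coordinate is at most $2X^3\theta$. The error vanishes
unless some option of $S$ has an entry of modulus above $\vartheta/p\ge X^{-2}$ there. This
happens at no more than $pX^6\le X^7$ coordinates, which proves \eqref{eq:additive}.

\emph{Step 3: the list.} A \emph{cluster} is a nonempty connected set of options from distinct
slots. A given option lies in at most $\Delta^{2(b-1)}$ clusters of size $b$, since each is
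traced by a walk around a spanning tree. The \emph{type} of a cluster consists of its set of
slots, its pattern, and its profile rounded down to multiples of $\theta$. Profiles lie in
$[0,X^4]^3$, so a set of $b$ slots has at most $p^b(X^{18}+1)^3$ types.

For each type, greedily pick clusters of that type at mutual graph distance at least $3$, until
$p$ have been picked or no further one can be added.
\begin{itemize}\itemsep0em
\item If $p$ were picked, keep only these, and call the type \emph{frequent}.
\item Otherwise keep all clusters of the type. Each contains an option within distance $2$ of
one of the fewer than $p^2$ picked options. So there are at most $3p^2\Delta^{2b}$ of them,
where $b$ is their size.
\end{itemize}
Thus $X^{O(b)}$ clusters are kept for each set of $b$ slots. List all unions of kept clusters
whose slot sets partition the slots. There are at most $p^p$ partitions, so the list has
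$X^{O(p)}$ members. Building the graph costs $O(p^2m^2n')$ operations. There are $X^{O(p)}m$
clusters, and each is classified and tested in $X^{O(p)}n'$ operations.

\emph{Step 4: exchange.} Split a selection $S$ into the connected components of the graph that
it induces, and treat these parts one after another. If the current part is not a kept cluster,
its type is frequent. The other parts contain at most $p-1$ options, all from other slots. Each
of these is adjacent to at most one of the $p$ kept clusters of that type, because those have
mutual distance at least $3$. So some kept cluster of that type has no edge to any other part,
and we substitute it for the current part.

This ends with a listed selection $S'$ whose parts have the original types and no edges between
them. Options with equal labels are adjacent, so they occur only within a part. Hence $S$ and
$S'$ have the same pattern. Two applications of \eqref{eq:additive} give
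$\|\pi(S)-\pi(S')\|_\infty\le4X^{10}\theta+p\theta\le5X^{-4}\le1/X$.
\end{proof}

\subsection{Convergence Rate}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Step 1: Theorem~\ref{thm:select} applies.} By \eqref{eq:key},
$X\ge\max\{2k+1,1/(6\eta)\}$. Let $(h,\xi,w)$ be a linear combination of the options of one slot,
with a coefficient vector of norm one. In a pulse slot, the pulses sit at different neurons.
Hence $\|\xi\|_\av\le\Lambda$, $\|w\|_\av\le2\Lambda$ and
$\|h\|\le2\Lambda^3/\alpha^2\le2N^3$. In a row slot, $\xi=w=0$ and
$\|h\|\le\Lambda/\eta\le k$ by Lemma~\ref{lem:gain}(b). In the remaining slot, $\|h\|\le1$. In
all cases the vector \eqref{eq:vector} has norm at most $6\sqrt N\Lambda(2N^3+k)\le X$.

\emph{Step 2: a good selection exists.} Let $h^\star$ maximize $\|g\|$ on the unit ball, with
value $g^\star$ and signal $\zeta$. Take $\xi$ from Lemma~\ref{lem:pulse}, and put
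$q=Q\rho(\xi)$. Then $\|\xi\|_\av\le\|\zeta\|_\av\le\Lambda$. By \eqref{eq:rho} and
\eqref{eq:key},
\[
 \|\rho(\xi)-\rho(\zeta)\|_\av\le3\eta\beta\delta_0\Lambda\le3\alpha/\Lambda^2.
\]
So \eqref{eq:exact} gives $\|Jh^\star+q\|\ge g^\star-\alpha$. Apply Theorem~\ref{thm:short} to
$h^\star$ and $q$. The resulting $h'$ has $\|h'\|\le1$ and $\|Jh'+q\|\ge g^\star-2\alpha$. Again by
\eqref{eq:exact},
\[
 Ph'+K\rho(\xi)-\xi=\big[P(h'-h^\star)+\zeta-\xi\big]+K\big(\rho(\xi)-\rho(\zeta)\big).
\]
The entries of the bracket have modulus at most $6\eta$. Hence the left side has excess at most
$3\alpha/\Lambda$.

Round $\nu$, the $c_j$ and the coordinates of $e$ toward zero to multiples of $1/X$, and let
$h''$ be the resulting vector \eqref{eq:short}. We have $\|J^\top q\|\le2\Lambda^3$, and the
argument of $R_\nu$ in \eqref{eq:short} has norm at most $2N^3+k^2$. Therefore
\[
 \|h''-h'\|\le\frac{\sqrt{k+2}+k\Lambda+2\Lambda^3+\Lambda^2(2N^3+k^2)}X
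 \le\frac{(kN)^4}X\le\frac\alpha{\Lambda^2}.
\]
It follows that
\begin{equation}\label{eq:good}
 \|h''\|\le1+\frac\alpha\Lambda,\qquad \|Jh''+Q\rho(\xi)\|\ge g^\star-3\alpha,\qquad
 \ex\big(Ph''+K\rho(\xi)-\xi\big)\le\frac{4\alpha}\Lambda .
\end{equation}
The pulses of $\xi$ have disjoint supports, so $\rho(\xi)$ is the sum of their residuals. Thus
$(h'',\xi,\rho(\xi))$ is the sum of the triples of a selection for some template.

\emph{Step 3: its representative is good.} Let $(\hat h,\hat\xi,\hat w)$ be the sum of the
triples of the listed selection that represents it. The template and the pattern are unchanged,
so the new pulses again have disjoint supports. Hence $\hat w=\rho(\hat\xi)$ and
$\|\hat\xi\|_\av=\|\xi\|_\av\le\Lambda$. The three quantities in \eqref{eq:good} are
$\sqrt{\pi_1}$, $\sqrt{\pi_2}$ and $\sqrt{\pi_3/N}$. Each therefore changes by at most
$X^{-1/2}\le\alpha/\Lambda$. In particular $\|\hat h\|\le1+2\alpha/\Lambda\le2$, and
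Theorem~\ref{thm:region} gives
\[
 \|g(\hat h)\|\ge(g^\star-4\alpha)-24\alpha-10\alpha=g^\star-38\alpha .
\]
Scaling $\hat h$ into the unit ball changes $g$ by at most $2\alpha$, by
Lemma~\ref{lem:gain}(a). So $\|g(\bar h)\|\ge g^\star-40\alpha$.

\emph{Step 4: the output.} By Lemma~\ref{lem:gain}(c),
$\delta^\star\le\delta_0(g^\star+\alpha)\le\delta$. The same lemma gives
$\alpha\delta_0\le\eps\delta^\star/100\le\eps\delta/100$, and
\[
 \dist(\hat x)\ge\delta_0(\|g(\bar h)\|-\alpha)=\delta-42\alpha\delta_0
 \ge(1-\eps/2)\delta\ge\delta/\mu .
\]

\emph{Step 5: the cost.} There are $X^{O(k)}$ templates, each with $X^{O(k)}$ listed selections.
One run of either scheme costs $O(N(n+m)^2)$. We need $n$ runs for $J$ and $P$, and one
eigendecomposition. Each template needs one matrix inversion, $O(km)$ runs and matrix-vector
products, and Theorem~\ref{thm:select} with $n'=2n+Nm$. Each candidate needs one further run.
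The total is $X^{O(k)}(n+m)^3$, and $X^{O(k)}=(\kappa\Lambda/\eps)^{O(\kappa)}$.
\end{proof}

\subsection{Limits on the Convergence Rate}
\begin{proof}[Proof of Proposition~\ref{prop:blackbox}]
Let $\sigma(a)=\int_0^a\min\{1,r_+\}\,dr$, $x_0=0$ and $M=I$. Consider
$\partial_tx=u\,\sigma(u^\top x-\frac12)$ with $\|u\|\in\{0,1\}$. Here $V=0$, $\omega=1$ and
$L\le1$, so $9$ is a gain bound. If $u=0$, then $\delta^\star=1$. If $\|u\|=1$, the trajectory
from $x=u$ shows that $\delta^\star\ge1+\sigma(\frac12)=\frac98>\mu$. Near every point with
$u^\top x<\frac12$, the flow is the identity.

A cap $\{x:u^\top x\ge\frac12\}$ occupies at most a fraction $e^{-n/8}$ of the unit sphere
\cite[Lemma~2.2]{ball}. Let the algorithm use at most $q$ points, and draw $u$ uniformly from the
sphere. With probability at least $1-qe^{-n/8}$, its run coincides with the run for $u=0$ with
the same random choices. One of the two answers is then wrong. So $1-qe^{-n/8}\le2\gamma$.

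For SLR, fix a unit vector $u$. The loss is constant on the sphere outside the cap, so gradient
descent does not move there. Hence $\mu\bar m\le m^\star$ requires a uniform sample in the cap.
With $q$ samples, this has probability at most $qe^{-n/8}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
\emph{Step 1: the matrix.} Given a formula with $q$ clauses, let $n=6q$. Clause $j$ owns six
coordinates: $x_{j,1},x_{j,2},x_{j,3}$ for its variable occurrences, a reference coordinate
$x_{j,4}$, and slack coordinates $x_{j,5},x_{j,6}$. Define $a_j\in\R^n$ by
\[
 \langle a_j,x\rangle=\pm x_{j,1}\pm x_{j,2}\pm x_{j,3}-x_{j,4}+x_{j,5}+x_{j,6},
\]
with a minus sign for each negated literal. Let $\Pi_1$ be the orthogonal projector whose kernel
consists of the vectors that are constant on the occurrences of each variable, and constant on
the reference coordinates. The matrix $\Pi_2=\frac16\sum_ja_ja_j^\top$ is also an orthogonal
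projector. Put $S=(\Pi_1+\Pi_2)/2$.

If the formula is satisfiable, encode true by $1$ and false by $-1$, and set all reference
coordinates to $1$. The first four terms of $\langle a_j,x\rangle$ sum to $-2$, $0$ or $2$, which
slack values $\pm1$ can cancel. So $\ker S$ contains a vector of $\{\pm1\}^n$.

Suppose instead that every assignment violates at least $c_0q$ clauses, and let $s\in\{\pm1\}^n$.
Let $s'$ be the entrywise sign of $(I-\Pi_1)s$, with $\operatorname{sign}0=1$. Then $\Pi_1s'=0$.
Since $s'$ is a sign vector nearest to $(I-\Pi_1)s$, we have $\|s-s'\|\le2\|\Pi_1s\|$. Up to a
global sign, $s'$ encodes an assignment, and $|\langle a_j,s'\rangle|\ge2$ for every violated
clause. Hence
\[
 \tfrac13\sqrt{c_0n}\le\|\Pi_2s'\|\le\|\Pi_2s\|+2\|\Pi_1s\|\le\sqrt{10\,s^\top Ss},
\]
and so
\begin{equation}\label{eq:gap}
 s^\top Ss\ge c_0n/90\qquad\text{for all }s\in\{\pm1\}^n.
\end{equation}

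\emph{Step 2: the satisfiable case.} Put $\tau=e^T\delta_0/\sqrt n\le1$. Let $\bar a$ solve
$\partial_t\bar a=\sigma(\bar a)$ with $\bar a(0)=\delta_0/\sqrt n$. Since
$1-\bar a\le\partial_t\ln\bar a\le1$,
\begin{equation}\label{eq:abar}
 \tau e^{t-T-1}\le\bar a(t)\le\tau e^{t-T}\le1\qquad(0\le t\le T).
\end{equation}
For a sign vector $s\in\ker S$, the curve $\bar a(t)s$ solves \eqref{eq:hard}. So a satisfiable
formula has $\delta^\star\ge R:=\sqrt n\,\bar a(T)$.

\emph{Step 3: the unsatisfiable case.} Assume \eqref{eq:gap}. Take a nonzero trajectory $x$ from
$\calB_0$, and put $a=\|x\|/\sqrt n>0$ and $s=\operatorname{sign}x$. For $r\ge0$, direct
calculation gives
\[
 r\sigma(r)=a\sigma(a)+\frac{2+a}{2(1+a)^2}(r^2-a^2)
 -\frac{(r-a)^2}{(1+a)^2}\Big(\frac a2+\frac r{1+r}\Big).
\]
Sum this identity over $r=|x_i|$. The middle terms cancel, so
\[
 na\,\partial_ta=\sum_ix_i\sigma(x_i)-x^\top Sx
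 \le na\sigma(a)-\frac a{2(1+a)^2}\|x-as\|^2-x^\top Sx .
\]
In particular $\partial_ta\le\sigma(a)$, and therefore $a\le\bar a\le1$. Since
$0\preceq S\preceq I$, we have $a^2s^\top Ss\le2\|x-as\|^2+2x^\top Sx$. The two subtracted terms
thus total at least $a^3s^\top Ss/16$. By \eqref{eq:gap},
\[
 \partial_ta\le\sigma(a)-c_1a^2,\qquad c_1=c_0/1440 .
\]
Let $d=\bar a-a\in[0,1]$. As $\sigma'\ge\frac14$ on $[0,1]$,
\[
 \partial_td\ge d/4+c_1a^2\ge c_1(d^2+a^2)\ge c_1\bar a^2/2 .
\]
Integrate over $[T-1,T]$ and use \eqref{eq:abar}. This gives
$d(T)\ge c_1\tau^2/(2e^4)\ge c_1\tau\,\bar a(T)/110$. Choose $c=c_1/220$. Then $\eps\le c\tau$
implies $\delta^\star\le(1-2\eps)R$.

\emph{Step 4: conclusion.} A correct output is at least $R$ in the first case, and at most
$(1+\eps)(1-2\eps)R\le(1-\eps)R$ in the second. The number $\bar a(T)$ is the root of
$\ln a+a=\ln\bar a(0)+\bar a(0)+T$. Bisection therefore finds $R$ to relative accuracy $\eps/4$
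in time $\mathrm{poly}(n)$. An algorithm with running time $2^{o(n)}$ would distinguish the two
cases in time $2^{o(q)}$, contradicting Gap-ETH.
\end{proof}

\end{document}
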